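# Inverse Transform Sampling for Imprecise Probabilities: Consistency and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monte Carlo estimator of a lower expectation that passes one uniform sample through the quantile functions of all distributions under consideration. For $d$ independent inputs, we characterise the bounded integrands for which it is consistent under every set of input distributions. For the lower and upper probabilities of an event, the worst-case error either equals one at every sample size $n$ or decreases polynomially. With two inputs it has one of exactly four orders. For semialgebraic events it is $O(n^{-1/2}\log n)$ in every dimension, which is sharp up to a factor $(\log n)^{1/4}$. An example with a smooth monotone limit state has error of order $n^{-1/d}$.

## 1 Introduction

Many simulation models have several independent inputs whose distributions are only partly known, for instance through probability boxes or moment constraints. One then wants the lower expectation of a function $f$ of the inputs, or bounds on the probability of a failure event.

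Troffaes [19] and Decadt, de Cooman and De Bock [4] study estimators that reuse a single sample for all candidate distributions and take the lower envelope of the sample means. One of the two constructions in [4] is inverse transform sampling. That paper shows that the bias is non-positive and monotone, that a Glivenko–Cantelli property gives consistency, and that consistency can fail. Its practical criteria require finitely many parameters and Lipschitz or differentiable dependence on them. They therefore exclude probability boxes. For inverse transform sampling they typically also exclude failure probabilities, because indicators are discontinuous.

We ask for which $f$ this estimator can be trusted *whatever the set of input distributions*, and how large the sample must be. We find the following.

- A single obstruction, which we call a trap, accounts for every failure of consistency.
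- For events, a combinatorial quantity, the grid number, decides consistency. When it is finite, a polynomial rate follows. With two inputs, we determine the exact rate for every Borel event.
- Events described by polynomial inequalities are estimated at nearly the classical Monte Carlo rate, with a constant that is polynomial in the number of inputs.

Discontinuous simulators with finitely many parameters were treated by Pakes and Pollard [16]. Ghosh and Lam [8] allow nonparametric sets of inputs. Their discretisation guarantee concerns coverage of a true model and assumes a bounded likelihood ratio. For monotone events, the theory of lower sets gives the rate $n^{-1/2}(\log n)^{3/4}$ for $d=2$ [13, 17], but only $n^{-1/d}$ for $d\ge3$ [5]. Holzman, Moran and Shlimovich [11] characterise uniform estimability under product distributions. They use an estimator other than the sample mean, and show that the sample mean can fail under their condition.

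We count boundary cells of grids, as Harms and Yoshida [10] do for testing and learning. We control this count with the Marcus–Tardos theorem [14] and its extension [12], much as is done for twin-width [3].

Section 2 introduces the estimator and the grids. Section 3 states the results, and Section 4 applies them to three examples. Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2 Monte Carlo Estimation

### 2.1 Notation and Setting

We write $[m]=\{1,\dots,m\}$ and let $\lambda$ be Lebesgue measure on $(0,1)^d$. The *seeds* $U_1,U_2,\dots$ are independent with distribution $\lambda$. The first $n$ of them have empirical measure $\lambda_n$, and $Z_n=\lambda_n-\lambda$.

Outer expectation is denoted by $\mathrm E^*$. As in [4], an estimator is *strongly consistent* if its absolute errors have measurable upper bounds that tend to zero almost surely. An *event* is a Borel set $A\subseteq\mathbb R^d$ other than $\emptyset$ and $\mathbb R^d$.

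Positive constants $c$ and $C$ may change from line to line. They may depend on $A$ and $d$ unless they are called universal. We write $\asymp$ for equality up to such constants for large $n$.

### 2.2 Inverse Transform Sampling

Let $\mathscr Q$ be the set of tuples $Q=(Q_1,\dots,Q_d)$ of quantile functions, that is, non-decreasing left-continuous maps $(0,1)\to\mathbb R$. We write $Q(u)=(Q_1(u_1),\dots,Q_d(u_d))$. The distributions of the $Q(U_1)$ are exactly the product distributions on $\mathbb R^d$.

A *credal set* is any non-empty $\mathscr P\subseteq\mathscr Q$. The lower expectation of a bounded Borel map $f$ and its estimator are
$$
\underline{\mathrm E}^{\mathscr P}(f)=\inf_{Q\in\mathscr P}\int f\circ Q\,\mathrm d\lambda,
\qquad
\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)=\inf_{Q\in\mathscr P}\frac1n\sum_{k=1}^nf(Q(U_k)).\tag{1}
$$
The lower and upper probability of $A$ correspond to $f=\mathbb I_A$ and $f=\mathbb I_{A^c}$. With $f$ ranging over these two maps, we define
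$$
\begin{aligned}
\operatorname{bias}_n(A)&=\sup_{f,\ \mathscr P\text{ countable}}\big(\underline{\mathrm E}^{\mathscr P}(f)-\mathrm E\,\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)\big),\\
\operatorname{err}_n(A)&=\sup_{f,\ \mathscr P}\mathrm E^*\big|\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)-\underline{\mathrm E}^{\mathscr P}(f)\big|,\\
\operatorname{dev}_n(A)&=\mathrm E^*\sup_{Q\in\mathscr Q}|Z_n(Q^{-1}A)|.
\end{aligned}
$$
Clearly $\operatorname{bias}_n\le\operatorname{err}_n\le\operatorname{dev}_n\le1$.

### 2.3 Grids

**Definition 1.** A *grid of order $m$* consists of real division points $x_{i,1}\le\dots\le x_{i,m-1}$ on each axis $i\in[d]$. With $x_{i,0}=-\infty$ and $x_{i,m}=+\infty$, its *slabs* are the intervals $I_{i,j}=[x_{i,j-1},x_{i,j}]\cap\mathbb R$. Its *cells* are the boxes $\prod_iI_{i,j_i}$ for $\mathbf j\in[m]^d$. A cell is *mixed* if it meets both $A$ and $A^c$. The *grid number* $\kappa(A)$ is the supremum of the orders of grids in which every cell is mixed.

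Division points may coincide, which accounts for atoms. Cells are always counted by their indices.

Each $Q$ induces a grid of order $m$ with $x_{i,j}=Q_i(j/m)$. It maps the *cube*
$$K_{\mathbf j}=\{u\in(0,1)^d:\lceil mu_i\rceil=j_i\text{ for all }i\}$$
into the cell with index $\mathbf j$.

## 3 Estimator Properties

### 3.1 Consistency

By rescaling, it suffices to consider Borel maps $f\colon\mathbb R^d\to[0,1]$.

**Definition 2.** Let $a<b$. An *$(a,b)$-trap* for $f$ is a grid, together with a point $z_{i,j}$ in each slab $I_{i,j}$, such that

- $f\ge b$ at every point $z_{\mathbf j}=(z_{1,j_1},\dots,z_{d,j_d})$, and
- every cell contains a point where $f\le a$.

**Theorem 3 (Consistency).**

1. If for all $a<b$ the $(a,b)$-traps for $f$ have bounded order, then $\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)$ is strongly consistent for every credal set $\mathscr P$. This remains true for stationary ergodic seeds with any marginal distribution $\mu\ll\lambda$, when $\mu$ replaces $\lambda$ in (1).
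2. If $f$ has $(a,b)$-traps of arbitrarily large order, then for every $\eta>0$ there is a countable $\mathscr P$ such that $\underline{\mathrm E}^{\mathscr P}(f)\ge b-\eta$, while almost surely $\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)\le a$ for all $n$.

Monotone maps have no traps of order two, so the first part applies to them. That part also covers dependent inputs with a known copula density: one stationary ergodic Markov chain for the copula serves all choices of marginals.

**Corollary 4.** If $\kappa(A)<\infty$, the estimators of the lower and upper probability of $A$ are strongly consistent for every credal set. If $\kappa(A)=\infty$, then $\operatorname{bias}_n(A)=1$ for all $n$, and one of the two estimators is inconsistent for some countable credal set.

### 3.2 Bias and Rates of Convergence

For events, convergence cannot be arbitrarily slow.

**Theorem 5.** If $d\ge3$ and $\kappa(A)<\infty$, then $\operatorname{dev}_n(A)\le Cn^{-1/d}$, where $C$ depends only on $d$ and $\kappa(A)$.

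For $d=2$ we give a complete classification. A *ladder of order $h$* in $A\subseteq\mathbb R^2$ consists of reals $x_1,\dots,x_h$ and $y_1,\dots,y_h$ such that $(x_a,y_b)\in A$ if and only if $a\le b$.

**Theorem 6 (Two inputs).** For every event $A\subseteq\mathbb R^2$, both $\operatorname{err}_n(A)$ and $\operatorname{dev}_n(A)$ have the order given below. In cases (ii)–(iv), so does $\operatorname{bias}_n(A)$.

| | Condition | Order |
|---|---|---|
| (i) | $A$ is a finite union of products of intervals | $n^{-1/2}$ |
| (ii) | (i) fails, $\kappa(A)<\infty$, ladders have bounded order | $n^{-1/2}(\log\log n)^{1/2}$ |
| (iii) | $\kappa(A)<\infty$, there are ladders of every order | $n^{-1/2}(\log n)^{3/4}$ |
| (iv) | $\kappa(A)=\infty$ | $1$ |

Examples of the four cases are a quadrant, the diagonal $\{x_1=x_2\}$, the half-plane $\{x_1\le x_2\}$ and an infinite chessboard. For the half-plane itself, the order of $\operatorname{dev}_n$ is the classical result of [13, 17].

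### 3.3 Semialgebraic Events

An event is *semialgebraic of complexity $(s,D)$* if membership is determined by the signs of $s$ polynomials of degree at most $D$, where $s,D\ge1$.

**Theorem 7.** There is a universal $C$ such that, for every semialgebraic event $A\subseteq\mathbb R^d$ of complexity $(s,D)$ and all $n\ge2$,
$$
\operatorname{dev}_n(A)\le C\big(sdD+d^3\log(2sdD)\big)\frac{\log n}{\sqrt n}.
$$
If fixing all but two coordinates can give a section of $A$ with ladders of every order, then $\operatorname{bias}_n(A)\ge cn^{-1/2}(\log n)^{3/4}$ for large $n$.

A threshold can be treated as one more input with a degenerate distribution. Applying the theorem to $\{(x,t):g(x)\le t\}$, and then integrating over $t$, gives the following.

**Corollary 8.** If $g\colon\mathbb R^d\to\mathbb R$ is semialgebraic, then
$$
\mathrm E^*\sup_{Q\in\mathscr Q,\ t\in\mathbb R}|Z_n(\{g\circ Q\le t\})|\le Cn^{-1/2}\log n.
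$$
If $g$ is also bounded, the mean absolute error of $\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(g)$ satisfies a bound of this form, uniformly in $\mathscr P$.

So one sample estimates the entire probability box of the output.

## 4 Examples

### 4.1 A Practical Example

The beam bedded on a spring, from [7] and [4], fails when
$$
M_{\mathrm{yield}}\le\frac{qL^2}{4}\max\Big\{\frac{(1-\gamma)^2}2,\ \gamma-\frac12\Big\},
\qquad\text{where }\gamma=\frac{5X}{384EI/L^3+8X}.
$$
In [4], importance sampling is shown to be consistent when $X$ is normal with interval-valued parameters and the other quantities are fixed.

Now let all five positive quantities $X$, $q$, $L$, $EI$ and $M_{\mathrm{yield}}$ be independent inputs, with any set of possible distributions. The failure event is semialgebraic, so inverse transform sampling has error $O(n^{-1/2}\log n)$. Fixing $X$, $L$ and $EI$ leaves a section $\{M_{\mathrm{yield}}\le cq\}$, which has ladders of every order. Hence the worst-case bias is at least $cn^{-1/2}(\log n)^{3/4}$.

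### 4.2 An Example of Slow Convergence

Theorem 7 applies to $\{x_1+\dots+x_d\le0\}$. A small smooth perturbation of this event already attains the bound of Theorem 5.

**Proposition 9.** For $d\ge3$ there is a compactly supported $C^\infty$ map $h$, with all $|\partial_ih|\le1/2$, such that $A=\{x_1+\dots+x_d+h(x)\le0\}$ has $\kappa(A)=1$ and $\operatorname{bias}_n(A)\asymp n^{-1/d}$.

### 4.3 An Example of One-Sided Consistency

Let $A\subseteq\mathbb R^2$ be countable and dense, with at most one point on each axis-parallel line; compare the permutation graphs in [11]. In a trap for $\mathbb I_A$, all points $z_{\mathbf j}$ must coincide. At order three, the middle cell would then be a single point of $A$, which is impossible. So the lower probability of $A$ is always estimated consistently.

On the other hand, every cell with non-empty interior is mixed, so $\kappa(A)=\infty$. The estimator of the upper probability is therefore inconsistent for some countable credal set.

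## 5 Conclusion

We have characterised the bounded integrands for which inverse transform sampling is consistent under all sets of independent inputs. We have also classified the rates for events in the plane, and shown that semialgebraic events avoid the curse of dimensionality.

Our lower bounds concern the worst credal set, and a particular probability box may behave better. We count seeds, and have not addressed the cost of the minimisation in (1). For semialgebraic events with $d\ge3$, the worst-case power of the logarithm remains undetermined between $3/4$ and $1$. We also leave open whether real-analytic limit states on compact boxes behave like polynomial ones.

## Appendix A. Proofs

### A.1 Results from the Literature

Besides textbook facts, we use the following.

**(F1)** [6] Given $k$, $d$ and $\eta>0$, for large $m$ every subset of $[m]^d$ with at least $\eta m^d$ elements contains a product $S_1\times\dots\times S_d$ with all $|S_i|=k$.

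**(F2)** [14; 12, Section 3] Given $k$ and $d$, there is a $\beta$ with this property: if a subset of $[m]^d$ has more than $\beta m^{d-1}$ elements, each axis can be cut into $k$ intervals so that the subset meets all $k^d$ resulting boxes.

**(F3)** [13] For $d=2$, let $W_n$ be the least $w$ such that some coupling of $\lambda$ and $\lambda_n$ moves no coordinate by more than $w$. Then $\mathrm EW_n\le Cn^{-1/2}(\log n)^{3/4}$ for $n\ge2$.

**(F4)** [17; 5] For $d=2$ and large $n$, we have $\mathrm E\sup_L|Z_n(L)|\ge cn^{-1/2}(\log n)^{3/4}$. Here $L$ ranges over the lower sets, those closed under decreasing coordinates.

**(F5)** [15, Theorem 6.2.1] For $N\ge r\ge2$, any $N$ polynomials of degree at most $D$ in $r$ variables have at most $(50DN/r)^r$ sign patterns.

**(F6)** [2, Theorem 14.16] Consider a formula with $s$ polynomials of degree at most $D$, with $k$ existentially quantified and $l\ge1$ free real variables. It is equivalent to a quantifier-free formula with at most $(2sD)^{Ckl}$ polynomials of degree at most $(2D)^{Ck}$, where $C$ is universal.

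### A.2 Consistency

**Proof of Theorem 3.** For the first part, let $f^Q_m$ be the map that equals, on each cube $K_{\mathbf j}$, the infimum of $f$ over the corresponding cell. Then $0\le f^Q_m\le f\circ Q$. We first show that
$$
\sup_Q\int(f\circ Q-f_m^Q)\,\mathrm d\lambda\to0\quad\text{as }m\to\infty.\tag2
$$

Fix an integer $L\ge2$. Choose $v_{i,j}\in((j-1)/m,j/m)$ and put $z_{i,j}=Q_i(v_{i,j})$. For $l\in[L-1]$, let $B_l$ be the set of $\mathbf j$ such that $f(z_{\mathbf j})\ge(l+1)/L$ and $f$ has infimum below $l/L$ on cell $\mathbf j$.

If $B_l$ contains a product of sets of size $k$, merging consecutive slabs gives an $(l/L,(l+1)/L)$-trap of order $k$. By (F1), therefore, $|B_l|\le m^d/L^2$ for large $m$, uniformly in $Q$ and $v$. For $\mathbf j$ outside all $B_l$, the value $f(z_{\mathbf j})$ exceeds the infimum over its cell by at most $2/L$. So the average excess is at most $3/L$. Averaging over independent uniform $v_{i,j}$ proves (2).

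The integrands in (2) lie in $[0,1]$ and $\mu\ll\lambda$, so also $\delta_m:=\sup_Q\int(f\circ Q-f^Q_m)\,\mathrm d\mu\to0$. With $\mu_n$ the empirical measure of the seeds,
$$
\underline{\mathrm E}^{\mathscr P}(f)-\hat{\underline{\mathrm E}}{}^{\mathscr P}_n(f)\le\inf_m\Big(\delta_m+\sum_{\mathbf j\in[m]^d}|\mu_n(K_{\mathbf j})-\mu(K_{\mathbf j})|\Big).
$$
In the other direction, the estimator is at most the infimum of the sample means along a fixed minimising sequence in $\mathscr P$. The two resulting bounds on the error are measurable. By the ergodic theorem, both almost surely have limit superior at most zero.

For the second part, merging slabs gives a trap of order $2n+1$ for each $n$. Fix one, and choose in each cell a point $y_{\mathbf j}$ with $f(y_{\mathbf j})\le a$. Let $\mathscr P_n$ consist of all $Q$ for which every $Q_i$ has $2n+1$ steps with rational endpoints, and:

- on an odd step $j$, its value is $z_{i,j}$;
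- on an even step $j$, its value is the $i$-th coordinate of some $y_{\mathbf j}$ with $j_i=j$;
- the even steps have total length at most $\eta/d$.

These maps are non-decreasing, because the $j$-th value lies in the $j$-th slab. They satisfy $\int f\circ Q\,\mathrm d\lambda\ge b-\eta$.

Almost surely the seeds have no ties in any coordinate. Let $\mathbf r(k)$ be the vector of coordinatewise ranks of $U_k$ among $U_1,\dots,U_n$. By placing the even steps around the coordinates of the seeds, we find a $Q\in\mathscr P_n$ with $Q(U_k)=y_{2\mathbf r(k)}$ for all $k\le n$. So $\mathscr P=\bigcup_n\mathscr P_n$ has the required properties. ∎

**Proof of Corollary 4.** All cells of a trap for $\mathbb I_A$ or $\mathbb I_{A^c}$ are mixed, so the first claim follows from Theorem 3.

If $\kappa(A)=\infty$, take a grid of large order with all cells mixed, and choose any points $z_{i,j}$ in its slabs. One of $A$ and $A^c$ contains at least half of the $z_{\mathbf j}$. By (F1), one of the two indicators then has $(0,1)$-traps of arbitrarily large order. Now apply the second part of Theorem 3. ∎

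### A.3 Proof of Theorem 5

We begin with a standard maximal inequality. The norm is that of $L^1(\lambda)$.

**Lemma 10.** Let $g_\alpha$ be countably many Borel maps with $|g_\alpha|\le2$. Let $\ell_\alpha\ge1$ satisfy $\sum_\alpha e^{-\ell_\alpha}\le1$. Then there is a random variable $\Xi$, with universally bounded expectation, such that
$$|Z_n(g_\alpha)|\le\Xi\big(\sqrt{\|g_\alpha\|_1\ell_\alpha/n}+\ell_\alpha/n\big)\quad\text{for all }\alpha.$$
In particular, for at most $e^H$ such maps, with $H\ge1$ and $\|g_\alpha\|_1\le\epsilon$,
$$\mathrm E\max_\alpha|Z_n(g_\alpha)|\le C\big(\sqrt{\epsilon H/n}+H/n\big).\tag3$$

*Proof.* Let $t\ge1$. By Bernstein's inequality, $|Z_n(g_\alpha)|$ exceeds $3t$ times the expression in brackets with probability at most $2e^{-t\ell_\alpha}$. These probabilities sum to at most $2e^{1-t}$. ∎

For given $Q$, consider the induced grid of order $2^j$. Colour each cube *in*, *out* or *mixed*, according to whether its cell lies in $A$, lies in $A^c$, or is mixed. Call this colouring $\chi_j$. Let $L_j$ and $M_j$ be the unions of the cubes coloured in and mixed, respectively.

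Passing from $\chi_{j-1}$ to $\chi_j$ changes colours only within $M_{j-1}$. Moreover, $L_0=\emptyset$ and $L_j\subseteq Q^{-1}A\subseteq L_j\cup M_j$. For every Borel set $B\subseteq M_j$,
$$|Z_n(B)|\le\max\{\lambda(M_j),\lambda_n(M_j)\}\le\lambda(M_j)+|Z_n(M_j)|.\tag4$$

**Lemma 11.** Let $d\ge2$ and $\kappa(A)<\infty$. Every grid of order $m$ has at most $\beta m^{d-1}$ mixed cells, so $\lambda(M_j)\le\beta2^{-j}$. As $Q$ varies, $(\chi_0,\dots,\chi_j)$ takes at most $\exp(C2^{j(d-1)})$ values. Both constants depend only on $d$ and $\kappa(A)$.

*Proof.* Apply (F2) with $k=\kappa(A)+1$ to the indices of the mixed cells. If there were more than $\beta m^{d-1}$, merging slabs would give a grid of order $k$ with all cells mixed.

Given $\chi_{l-1}$, each of its at most $\beta2^{(l-1)(d-1)}$ mixed cubes can be recoloured in at most $3^{2^d}$ ways. Multiplying over $l\le j$ gives the count. ∎

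**Proof of Theorem 5.** Choose $J$ with $n^{1/d}\le2^J<2n^{1/d}$. The set $Q^{-1}A$ is the disjoint union of the sets $L_j\setminus L_{j-1}\subseteq M_{j-1}$, for $j\in[J]$, and a subset of $M_J$. By (3), (4) and Lemma 11,
$$
\operatorname{dev}_n(A)\le\beta2^{-J}+C\sum_{j=0}^J\Big(\sqrt{2^{j(d-2)}/n}+2^{j(d-1)}/n\Big)\le Cn^{-1/d}.\qquad∎
$$

### A.4 Proof of Theorem 6

Case (iv) follows from Corollary 4.

In case (i), every $Q^{-1}A$ is a union of boundedly many rectangles. These unions form a Vapnik–Chervonenkis class, so $\operatorname{dev}_n(A)\le Cn^{-1/2}$. Some axis-parallel line meets both $A$ and $A^c$, so $\lambda(Q^{-1}A)=1/2$ for some $Q$. The credal set $\{Q\}$ gives the matching lower bound.

For the other cases we use three observations.

**(O1)** Along an axis-parallel line, $\mathbb I_A$ changes value at most $\kappa(A)$ times. Indeed, suppose it alternates at $(t_0,y),\dots,(t_k,y)$, with $t_0<\dots<t_k$. The grid with division points $t_1,\dots,t_{k-1}$ and $y,\dots,y$ then has all cells mixed.

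**(O2)** Suppose that, for $a,b\in[2h]$, $\mathbb I_A(x_a,y_b)$ takes one value when $a<b$ and the other when $a>b$. Then there is a ladder of order $h$: reverse the indices if necessary, and keep the odd $x_a$ and the even $y_b$.

**(O3)** The reflections $u_i\mapsto1-u_i$ preserve the distribution of the seeds, and values at the endpoints of steps are immaterial for countable families of step functions. When we build quantile functions from monotone sequences $(x_a)$ and $(y_b)$, we may therefore treat both sequences as increasing.

#### A.4.1 Case (iii)

For the upper bound, put $m=\lfloor1/W_n\rfloor$ and let $(u,u')$ follow the coupling in (F3), with $u\sim\lambda$. The cubes of $u$ and $u'$ coincide or touch, so their cells intersect. If exactly one of the two points lies in $Q^{-1}A$, one of these cells must be mixed. By Lemma 11, this confines $u$ to $9\beta m$ cubes. Hence $|Z_n(Q^{-1}A)|\le9\beta/m\le18\beta W_n$ for all $Q$, and (F3) applies.

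**Lemma 12.** If $A\subseteq\mathbb R^2$ has ladders of every order, then $\operatorname{bias}_n(A)\ge cn^{-1/2}(\log n)^{3/4}$ for large $n$.

*Proof.* By the Erdős–Szekeres theorem, there are arbitrarily long ladders in which both sequences are monotone, in fixed directions. By (O3) we take them increasing. For non-decreasing integer-valued step functions $\phi$ and $\psi$, the choice $Q=(x_\phi,y_\psi)$ gives $Q^{-1}A=\{\phi(u_1)\le\psi(u_2)\}$. Up to one fixed reflection, a countable family of such $Q$ realises all lower sets that are unions of dyadic squares of a common size.

These sets give the same supremum as in (F4). Indeed, given a lower set $L$, take the smallest lower union of squares of side $2^{-j}$ that contains all squares inside $L$ and all seeds in $L$. Its area differs from that of $L$ by at most $2^{1-j}$. For large $j$ it contains none of the other seeds $U_1,\dots,U_n$.

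Split the family into at most $n+1$ credal sets $\mathscr P_l$, according to the value $l=\lceil n\lambda(Q^{-1}A)\rceil$. Let $S_l^\pm=\sup_{Q\in\mathscr P_l}\pm Z_n(Q^{-1}A)$. Then $\mathrm ES^\pm_l\le\operatorname{bias}_n(A)+1/n$. The bounded differences inequality gives
$$\mathrm E\max_{l,\pm}S_l^\pm\le\max_{l,\pm}\mathrm ES_l^\pm+C\sqrt{(\log n)/n}.$$
Since $3/4>1/2$, the claim follows from (F4). ∎

#### A.4.2 Case (ii): Lower Bound

We first extract a diagonal pattern, by a Ramsey argument of the kind used in [1]. The event $A$ has infinitely many distinct sections $A_x=\{y:(x,y)\in A\}$. Otherwise finitely many values of $y$ would distinguish them, and (O1) would put $A$ in case (i).

Start with infinitely many distinct sections, and choose $y_1$ at which they do not all agree. Keep infinitely many that agree at $y_1$, and let $A_{x_1}$ be one that disagrees with those. Repeating this gives $\mathbb I_A(x_b,y_a)\ne\mathbb I_A(x_a,y_a)$ for all $b>a$.

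By Ramsey's theorem, we may assume that both sequences are monotone and that $\mathbb I_A(x_a,y_b)$ depends only on the sign of $a-b$. By (O2), the values for $a<b$ and $a>b$ coincide. Since $\operatorname{bias}_n(A)=\operatorname{bias}_n(A^c)$, we may thus assume that $(x_a,y_b)\in A$ if and only if $a=b$.

Partition $(0,1)$ into finitely many consecutive intervals $T_a$. On $T_a$, let $Q_1=x_{2a}$, and let $Q_2$ be either $y_{2a}$ or $y_{2a+1}$. With (O3), this realises as $Q^{-1}A$ any finite union of squares $I\times I$ over disjoint intervals $I$.

We next use a covering argument like the one behind Taylor's theorem on Brownian variation [18]. Let $n$ be large, $J=\lfloor\frac14\log_2n\rfloor$ and $\tau=\frac15\sqrt{\log J}$. Call a dyadic interval $I\subseteq(0,\frac12]$ of length at least $2^{-J}$ *extreme* if
$$|Z_n(I\times I)|\ge\tau|I|/\sqrt n.$$

Fix $u\in(0,\frac12]$, and let $I_j$ be its dyadic interval of length $2^{-j}$. Let $N_j$ count the seeds in $I_j\times I_j$, and put $\zeta_j=2^j(N_j-n4^{-j})/\sqrt n$. Then $\zeta_0=0$. Given the earlier counts, $N_j$ is binomial with parameters $N_{j-1}$ and $1/4$, and
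$$\zeta_j-\zeta_{j-1}/2=2^j(N_j-N_{j-1}/4)/\sqrt n.$$

Suppose that $j\le J$ and $|\zeta_{j-1}|<\tau$. Then $N_{j-1}\ge2n4^{-j}\ge\sqrt n$, and the displayed variable has conditional variance at least $1/4$. By the Berry–Esseen theorem, its absolute value is at least $2\tau$ with conditional probability at least
$$\Pr(|\mathcal N(0,1)|\ge4\tau)-Cn^{-1/4}\ge J^{-1/2}.$$
In that case $|\zeta_j|\ge\tau$. So $u$ lies in an extreme interval with probability at least $1-(1-J^{-1/2})^J\ge1/2$.

The maximal extreme intervals are disjoint, and their expected total length is at least $1/4$. For one fixed sign of $Z_n(I\times I)$, it is at least $1/8$.

For every disjoint collection $\mathcal I$ of dyadic subintervals of $(0,\frac12]$ of length at least $2^{-J}$, choose $\theta\in[0,\frac12]$ so that
$$\bigcup_{I\in\mathcal I}(I\times I)\ \cup\ (\tfrac12,\tfrac12+\theta)^2$$
has area $1/4$, and choose a $Q$ that realises this set. On the resulting finite credal set, the probability of $A$ is constant. Taking for $\mathcal I$ the maximal extreme intervals of the chosen sign gives
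$$
\operatorname{bias}_n(A)\ge\frac{\tau}{8\sqrt n}-\mathrm E\sup_\theta\big|Z_n\big((\tfrac12,\tfrac12+\theta)^2\big)\big|\ge\frac{\tau/8-C}{\sqrt n}.
$$
This has the required order.

#### A.4.3 Case (ii): Upper Bound

Choose $m=2^J$ with $\sqrt n\le m<2\sqrt n$. For $x,y\in[m]$, put
$$\xi_x=Q_1\big((x-\tfrac12)/m\big),\qquad\eta_y=Q_2\big((y-\tfrac12)/m\big),\qquad F(x,y)=\mathbb I_A(\xi_x,\eta_y).$$
We identify matrices with maps that are constant on cubes. Then $F=\mathbb I_{Q^{-1}A}$ outside $M_J$. By (3), (4) and Lemma 11,
$$\operatorname{dev}_n(A)\le\mathrm E\max_F|Z_n(F)|+Cn^{-1/2}.\tag5$$

We will decompose $F$ into rectangles of bounded total perimeter. That excluding ladders leaves a structure built from equality-like blocks is a theme of [9].

Add a column $F(x,0)=0$. A map $g$ on $\{0,\dots,m\}$ *jumps at $y$* if $g(y)\ne g(y-1)$. Let $k=\kappa(A)+1$. By (O1), each row of $F$ has at most $k$ jumps. Also by (O1), $\sigma_y(x)=F(x,y)-F(x,y-1)$ changes value fewer than $2k$ times as $x$ increases.

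**Lemma 13.** Consider differences $g=F(x,\cdot)-F(x',\cdot)$ whose sets of jumps are pairwise disjoint. At any column, at most $C$ of them are non-zero.

*Proof.* We prove the following by induction on $q$, for fixed $h$. Suppose that sufficiently many of the maps, in terms of $q$ and $h$, share one value at a column $y$, share a different value at a column $y'>y$, and have at most $q$ jumps in $(y,y']$. Then there are $g_1,\dots,g_h$ among them, and columns $y_1,\dots,y_h\ge1$, such that $g_a(y_b)$ has one value for $a<b$ and another for $a>b$.

The case $q=0$ is vacuous. For $q\ge1$, consider for each map the interval from its first to its last jump in $(y,y']$. If $h$ of these intervals are disjoint, order them and take their right endpoints as the $y_b$.

Otherwise some column $z$ lies in at least a fraction $1/h$ of the intervals. At most one of the corresponding maps jumps at $z$. The others have at most $q-1$ jumps in each of $(y,z]$ and $(z,y']$. At least a third of them share a value at $z$. This value differs from the one at $y$ or from the one at $y'$, so the induction hypothesis applies.

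Now suppose that many maps are non-zero at a column $y'$. At least half share a value there, and all vanish at $0$. Apply the claim with $q=2k$ and large $h$, and write $g_a=F(x_a,\cdot)-F(x'_a,\cdot)$. By Ramsey's theorem, we can pass to a large set of indices on which
$$\big(F(x_a,y_b),\ F(x_b,y_a),\ F(x'_a,y_b),\ F(x'_b,y_a)\big)$$
is the same for all $a<b$. Since $g_a(y_b)\ne g_b(y_a)$, the first two entries differ or the last two do. By (O2), this gives a ladder whose order tends to infinity with $h$. That is a contradiction. ∎

**Lemma 14.** Every $F$ is a sum of $k+1$ maps of the form $G=\sum_R\pm\mathbb I_R$, each with the following properties. The $R$ are disjoint rectangles made of cubes, with total perimeter at most $C$. Each $R$ contains a marked cube. For every $j\le J$, the marked cubes meet at most $C2^j$ dyadic squares of side $2^{-j}$.

*Proof.* **Bands.** Call a column $y$ *settled* on an interval of rows if $\sigma_y$ is constant and non-zero there. We build nested partitions $\Pi_0=\{[m]\},\Pi_1,\dots,\Pi_k$ of the rows into intervals, called bands.

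Split $W\in\Pi_t$ into children greedily. Starting at the first remaining row, take the longest subinterval of $W$ on which some column is settled that is not settled on $W$. If there is none, take the single row. Every child is a singleton or has more settled columns than its parent. Rows have at most $k$ jumps, so the rows within a band of $\Pi_k$ are identical.

Fix $t$ and $y$. Call a band of $\Pi_{t+1}$ *active* if it has a row that jumps at $y$, while $y$ is not settled on its parent. We claim that at most $8k$ bands are active.

There are at most $2k$ maximal intervals $V$ on which $y$ is settled. Each $V$ meets at most two parents that it does not contain. In such a parent $W$, a child starting in $V$ reaches at least the end of $V\cap W$. So at most two children of $W$ meet $V$, which proves the claim.

**Representatives.** We assign a row $\rho(W)\in W$ to each band, and write $F_W=F(\rho(W),\cdot)$. On $\Pi_k$ the choice is arbitrary. Working upwards, choose $\rho(W)$ among the representatives of the children $W'$ of $W$, so as to minimise $\sum_{W'}\|F_{W'}-F_W\|_{\ell^1}$.

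The average of this sum over the available choices equals the average of $\sum_{W'}\|F_{W'}-F_{\pi W'}\|_{\ell^1}$ over the cyclic shifts $\pi$ of the children. Hence, for some shift,
$$\sum_{W'}\|F_{W'}-F_W\|_{\ell^1}\le\sum_{W'}\|g_{W'}\|_{\ell^1},\qquad\text{where }g_{W'}=F_{W'}-F_{\pi W'}.$$

Make these choices for all $W\in\Pi_t$. If $g_{W'}$ jumps at $y$, then $W'$ or $\pi W'$ is active for $y$. So each $g_{W'}$, for $W'\in\Pi_{t+1}$, shares a jump with boundedly many others. Any subfamily therefore contains a constant fraction of maps with pairwise disjoint jumps. By Lemma 13, boundedly many $g_{W'}$ are non-zero at each column. It follows that
$$\sum_{W\in\Pi_t}\ \sum_{W'\text{ child of }W}\|F_{W'}-F_W\|_{\ell^1}\le Cm.\tag6$$

**Rectangles.** Let $F^t$ be the matrix whose rows in $W\in\Pi_t$ all equal $F_W$, and let $F^{-1}=0$. Then $F=\sum_{t=0}^k(F^t-F^{t-1})$.

Write $F^t-F^{t-1}$ as a signed sum of disjoint rectangles $W\times Y$. Here $W\in\Pi_t$, and $Y$ is a maximal interval on which the row difference is constant and non-zero. There are at most $2k$ rectangles per band. Together with (6), this gives $\sum(|W|+|Y|)\le Cm$, which is the perimeter bound.

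Mark the entry $(\rho(W),\min Y)$. It is a jump in a row of $F^t$ or of $F^{t-1}$. Now $F^t(x,y)=\mathbb I_A(\xi'_x,\eta_y)$ for a non-decreasing sequence $\xi'$. Consider the grid of order $2^j$ with division points $\xi'_{lm2^{-j}}$ and $\eta_{lm2^{-j}}$, for $0<l<2^j$. If a dyadic square contains a jump of $F^t$ with $y\ge2$, its cell in this grid is mixed. By Lemma 11, the jumps of $F^t$ therefore meet at most $(\beta+1)2^j$ squares. The same holds for $F^{t-1}$. ∎

It remains to bound $Z_n(G)$ uniformly over the maps $G$ of Lemma 14. A rectangle has *level* $j\in\{0,\dots,J\}$ if its longer side lies in $(2^{-j-1},2^{-j}]$. Let $N_j$ be the number of such rectangles, and omit levels with $N_j=0$. For a suitable $C_0\ge1$, the numbers $p_j=N_j2^{-j}/C_0$ sum to at most one.

For $j\le i\le J$, let $G_{j,i}$ be the signed sum of the rectangles of level $j$, with all corner coordinates rounded down to multiples of $2^{-i}$. Rounding preserves disjointness. With $G_{j,j-1}=0$, the increments $\Delta_{j,i}=G_{j,i}-G_{j,i-1}$ sum to $G$. They are bounded by $2$, and
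$$\|\Delta_{j,i}\|_1\le CN_j2^{-j-i}.$$

We encode $\Delta_{j,i}$ by the following data.

1. The numbers $j$, $i-j$ and $N_j$, in unary.
2. The tree of dyadic squares of side at least $2^{-j}$ that contain a mark of level $j$, using four bits per node. It has at least $j+1$ nodes, and at most $\sum_{l\le j}\min\{N_j,C2^l\}\le CN_j\log(e/p_j)$.
3. The number of marks in each leaf, in unary.
4. For each rectangle, its sign and its rounded corners relative to its leaf, using $C(1+i-j)$ bits.

This is a prefix code, with lengths at most $CN_j(\log(e/p_j)+i-j)$. By Kraft's inequality, Lemma 10 applies to all increments at once. We sum over $i$ and $j$, using $N_j\log(e/p_j)\le C2^j$, and obtain
$$
|Z_n(G)|\le C\,\Xi\Big(\frac1{\sqrt n}\sum_jp_j\sqrt{\log(e/p_j)}+\frac1n\sum_j2^j(1+J-j)^2\Big).
$$

The second sum is at most $C2^J\le C\sqrt n$. In the first, the terms with $p_j\ge(J+1)^{-2}$ contribute at most $C\sqrt{\log(J+2)}$. Each remaining term is at most $C\sqrt{p_j}\le C/(J+1)$. Together with (5), this gives $\operatorname{dev}_n(A)\le Cn^{-1/2}(\log\log n)^{1/2}$ and completes the proof of Theorem 6. ∎

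### A.5 Proof of Theorem 7

In this subsection $C$ is universal. Put
$$\beta=6sdD,\qquad\Lambda=d^2\log(2sdD),\qquad v=d\Lambda.$$
The first lemma is a version of the boundary estimate for polynomial threshold functions in [10], for arbitrary sign conditions and degenerate grids.

**Lemma 15.** A grid of order $m$ has at most $\beta m^{d-1}$ mixed cells.

*Proof.* On a mixed cell, one of the $s$ polynomials has non-constant sign. It then has both a zero and a non-zero value there. Fix a polynomial $p$, and suppose this happens for $p$ in $N\ge1$ cells. For small $\eta>0$, the polynomial $q=p^2-\eta$ takes both strict signs in all of them.

Replace the infinite endpoints by sufficiently distant finite ones, and perturb the division points to make them distinct. We can do this so that $q$ takes both signs in the interiors of those $N$ cells.

Let $w_i(t)=\prod_{j=0}^m(t-x_{i,j})$ and $\Phi(x)=q(x)\prod_iw_i(x_i)$. The set $\{\Phi\ne0\}$ has at least $m^d+N$ bounded components. By Sard's theorem, $\nabla\log|\Phi|$ has a regular value $a\in\mathbb R^d$. In each bounded component, $\log|\Phi(x)|-a\cdot x$ attains a maximum. This maximum is a non-singular solution of
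$$w_i\,\partial_iq+q\,w_i'-a_i\,q\,w_i=0,\qquad i\in[d].$$

These equations have degree at most $m+1+2D\le m+3D$. Bézout's theorem gives $m^d+N\le(m+3D)^d$. Hence
$$N/m^d\le\min\{1,e^{3dD/m}-1\}\le6dD/m.$$
Summing over the $s$ polynomials proves the lemma. ∎

The next lemma uses the fact that a grid has fewer than $dm$ parameters, although it has $m^d$ cells.

**Lemma 16.** For every $J\ge1$ there is a family of at most $\exp(Cv2^J)$ sets such that each $Q^{-1}A$ differs from one of them in measure at most $3\beta2^{-J}$.

*Proof.* **Counting colourings.** Fix $j\ge1$ and let $r=d2^j$. Whether a given cell meets $A$, or meets $A^c$, is an existential statement about at most $2d$ division points. By (F6), the colour of a cube is determined by the signs of at most $e^{C\Lambda}$ polynomials of degree at most $e^{C\Lambda}$. These polynomials involve fewer than $r$ variables in total. By (F5), on any $N\ge r$ points the colourings $\chi_j$ have at most
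$$(e^{C\Lambda}N/r)^r\tag7$$
restrictions.

**Local nets.** Fix a Borel set $B$ and $0<\epsilon\le\lambda(B)$, and put $\theta=\epsilon/\lambda(B)$. Take a maximal family of colourings $\chi_j$ any two of which differ on a subset of $B$ of measure greater than $\epsilon$. Let its size be $e^H$.

We use Dudley's sampling argument [5]. With positive probability, $N=r+\lceil2H/\theta\rceil$ independent uniform points of $B$ distinguish all members of the family. So (7) gives $H/r\le C\Lambda+\log(2+2H/(r\theta))$, and hence
$$H\le Cr\big(\Lambda+\log(\lambda(B)/\epsilon)\big).\tag8$$
By maximality, the family is an $\epsilon$-net on $B$. If $\lambda(B)<\epsilon$, one colouring suffices.

**Successive approximation.** We construct approximations $\tilde\chi_j$ of $\chi_j$, starting from the constant colouring $\tilde\chi_0=\chi_0$. Let $B$ be the set that $\tilde\chi_{j-1}$ colours mixed. Keep its colours outside $B$. On $B$, use the member closest to $\chi_j$ of a fixed $\epsilon_j$-net, where $\epsilon_j=\beta2^{j-2J}$.

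Outside $B$, a colour that was correct remains correct. Therefore
$$\lambda(\tilde\chi_j\ne\chi_j)\le\epsilon_1+\dots+\epsilon_j\le2\beta2^{-J}\quad\text{for }j\le J.$$
By Lemma 15, the set $B$ at step $j$ has measure at most $\beta2^{1-j}+2\beta2^{-J}\le4\beta2^{-j}$. So $\lambda(B)/\epsilon_j\le4^{J-j+1}$. By (8), the logarithm of the number of possible $\tilde\chi_J$ is at most
$$C\sum_{j=1}^Jd2^j(\Lambda+J-j+1)\le Cv2^J.$$
The set that $\tilde\chi_J$ colours in differs from $L_J$ in measure at most $2\beta2^{-J}$. Finally, $L_J$ differs from $Q^{-1}A$ in measure at most $\beta2^{-J}$. ∎

**Proof of Theorem 7.** Choose $J$ with $\sqrt n\le2^J<2\sqrt n$. Let $S_0=\emptyset$. For $j\in[J]$, let $S_j$ approximate $Q^{-1}A$ as in Lemma 16, applied with $j$. Then
$$\mathbb I_{L_J}=\sum_{j=1}^J(\mathbb I_{S_j}-\mathbb I_{S_{j-1}})+(\mathbb I_{L_J}-\mathbb I_{S_J}).$$

The $j$-th increment has norm at most $9\beta2^{-j}$ and ranges over at most $\exp(Cv2^j)$ maps. By (7) with $N=d2^{dJ}$, there are at most $\exp(CvJ2^J)$ colourings $\chi_J$. A bound of this form therefore also counts the possible final terms and the possible sets $M_J$. All of these have norm at most $4\beta2^{-J}$. Now (3) and (4) give
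$$
\begin{aligned}
\operatorname{dev}_n(A)&\le C\sum_{j=1}^J\Big(\sqrt{\frac{\beta v}n}+\frac{v2^j}n\Big)+C\Big(\sqrt{\frac{\beta vJ}n}+\frac{vJ2^J}n\Big)+\beta2^{-J}\\
&\le C(\beta+v)\frac{\log n}{\sqrt n}.
\end{aligned}
$$
For the lower bound, take constant quantile functions in the fixed coordinates and apply Lemma 12. ∎

### A.6 Proof of Proposition 9

For each $m\ge2$, let $\Gamma_m$ be a largest subset of $[m]^d$ on which $j_1+\dots+j_d$ is constant. Then $|\Gamma_m|\ge\max\{2,m^{d-1}/d\}$.

Enumerate all pairs $(m,S)$ with $S\subseteq\Gamma_m$. Assign to them disjoint balls inside the unit ball, centred on the hyperplane $\sum_ix_i=0$. In the $l$-th ball, place a lattice $\{w+\epsilon\mathbf j:\mathbf j\in[m]^d\}$, with $\epsilon>0$, so that the points indexed by $\Gamma_m$ lie on the hyperplane.

Choose a smooth $h_l$ supported in this ball. Make it negative at the points of $S$, positive at those of $\Gamma_m\setminus S$, and zero at the other lattice points. Scale it so that all its derivatives of order at most $l$ are bounded by $2^{-l}$. Then $h=\sum_lh_l$ is smooth and compactly supported, and $|\partial_ih|\le1/2$.

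The limit state increases in each coordinate, so $A$ is a lower set. The cells $(1,\dots,1)$ and $(2,\dots,2)$ of a grid therefore cannot both be mixed. So $\kappa(A)=1$, and Theorem 5 gives the upper bound.

For the lower bound, let $m=\lceil(2n)^{1/d}\rceil$. For the pair $(m,S)$, the quantile functions $Q_i(u)=w_i+\epsilon\lceil mu\rceil$ give
$$Q^{-1}A=B\cup\bigcup_{\mathbf j\in S}K_{\mathbf j},$$
where $B$ is the union of the cubes with smaller index sum than those of $\Gamma_m$.

Form $p=\lfloor|\Gamma_m|/2\rfloor$ disjoint pairs in $\Gamma_m$. Let $\mathscr P$ correspond to the sets $S$ consisting of one element from each pair. Then $\underline{\mathrm E}^{\mathscr P}(\mathbb I_A)=\lambda(B)+pm^{-d}$, and the estimator selects the less occupied cube of each pair.

The numbers $N$ and $N'$ of seeds in two distinct cubes satisfy
$$\mathrm E\min\{N,N'\}\le\mathrm E(NN')\le n^2m^{-2d}\le nm^{-d}/2.$$
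Hence the bias is at least $pm^{-d}/2\ge c/m\ge cn^{-1/d}$. ∎
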